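\documentclass[a4paper,11pt]{article}
\usepackage[left=2.5cm,right=2.5cm,top=3cm,bottom=3cm]{geometry}
\usepackage{amssymb,amsmath,amsthm}
\usepackage[round]{natbib}
\usepackage[T1]{fontenc}

\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\theoremstyle{remark}
\newtheorem{rem}{Remark}

\newcommand{\bxi}{\boldsymbol{\xi}}
\newcommand{\bet}{\boldsymbol{\eta}}
\newcommand{\bM}{\mathbf{M}}
\newcommand{\bW}{\mathbf{W}}
\newcommand{\bK}{\mathbf{K}}
\newcommand{\bA}{\mathbf{A}}
\newcommand{\bJ}{\mathbf{J}}
\newcommand{\bD}{\boldsymbol{\Delta}}
\newcommand{\I}{\mathbb{I}}
\newcommand{\tr}{\operatorname{tr}}

\begin{document}

\begin{center}
\Large\textbf{A short proof of the equivalence theorems for compound design problems}
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\begin{abstract}
Prus (2020) obtained two equivalence theorems for convex criteria of several designs, one in terms of moment matrices and one for finite design regions. We read off both theorems, including the statements on support points and saddle points, from a single chain of inequalities. The proof uses neither a one-design equivalence theorem nor an optimality criterion from convex optimization. As an application we recover the optimality conditions for multiple-group random coefficient regression in a form that admits singular group-designs, and we give an example.
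\end{abstract}

\section{Introduction}

This note is concerned with compound design problems, in which several designs are chosen jointly to minimize one criterion. A typical case is a mixed model with groups of individuals, where each group has its own design and all groups contribute to the estimation of the same parameters.

For one design, equivalence theorems with general convex criteria go back to \cite{whi} and \cite{kie}. In \cite{sch} designs that are identical within groups were studied for linear mixed models. In \cite{pru} equivalence theorems for general compound problems were established, for finite regions (Theorem~1 there) and for criteria based on moment matrices (Theorem~2 there). Computation of multiple-group designs was taken up in \cite{pf}. In optimization it is well known that first-order conditions on a Cartesian product split into conditions on the factors (see e.\,g.\ \citealp{tse}).

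The two theorems in \cite{pru} are proved separately. Each proof starts from the first-order optimality criterion of convex optimization and links four conditions by three two-sided equivalences. Here we place the quantities that occur in the theorems in one chain, formula \eqref{chain}, whose members increase from left to right. Non-negativity of the first member passes to all the others, and the way back is immediate from the definition of a derivative. The individual links are known: they appear in \cite{pru} and, for one design, in the approach of \cite{whi}. Our contribution is their arrangement, which makes the remaining steps unnecessary.

Section~2 contains the complete proof of both theorems. Sections~3 and 4, which are not needed for that proof, treat random coefficient regression (RCR) models and an example. In Section~5 the argument is compared with the earlier one.

\section{Equivalence Theorems for Compound Design Problems}

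For $i=1,\dots,s$ let $\Xi_i$ be the set of designs (probability measures) on a region $\mathcal{X}_i$, and let $\delta_x$ be the one-point design at $x$. Nothing changes if only finitely supported designs are admitted. We minimize a convex criterion $\phi$ with values in $(-\infty,\infty]$ over the vectors $\bxi=(\xi_1,\dots,\xi_s)$ in $\Xi=\Xi_1\times\dots\times\Xi_s$. For $\phi(\bxi)<\infty$ its directional derivative is
\begin{equation}\label{dd}
\Phi(\bxi,\bet)=\lim_{\alpha\searrow0}\frac{h(\alpha)}{\alpha},\qquad
h(\alpha)=\phi\big((1-\alpha)\bxi+\alpha\bet\big)-\phi(\bxi).
\end{equation}
Convexity gives $h(t\alpha)\le t\,h(\alpha)$ for $0<t\le1$, so the quotient is non-decreasing in $\alpha$. Hence the limit exists in $[-\infty,\infty]$ and is at most $h(1)$:
\begin{equation}\label{chord}
\Phi(\bxi,\bet)\le\phi(\bet)-\phi(\bxi).
\end{equation}
For $\phi(\bxi)=\infty$ we put $\Phi(\bxi,\bet)=-\infty$, which preserves \eqref{chord} whenever $\phi(\bet)$ is finite.

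We fix a candidate $\bxi^*\in\Xi$ and write $\bxi^*[\xi_i]$ for $\bxi^*$ with its $i$-th component replaced by $\xi_i$. The partial directional derivatives are
\[
\Phi_i(\xi_i,\eta_i)=\Phi\big(\bxi^*[\xi_i],\bxi^*[\eta_i]\big),
\qquad\text{in particular}\qquad
d_i(x)=\Phi_i(\xi_i^*,\delta_x),\quad x\in\mathcal{X}_i .
\]

\subsection{Criteria based on moment matrices}

Let $\mathbb{M}(\bxi)=(\bM_1(\xi_1),\dots,\bM_s(\xi_s))$ consist of moment matrices, that is, of matrices with
\begin{equation}\label{mom}
\bM_i(\xi_i)=\int_{\mathcal{X}_i}\bM_i(\delta_x)\,\xi_i(\mathrm{d}x).
\end{equation}
For a convex function $\phi$ of $\mathbb{M}$ we abbreviate $\phi(\mathbb{M}(\bxi))$ to $\phi(\bxi)$. Since $\mathbb{M}$ is affine in $\bxi$, this is a convex criterion on $\Xi$, and \eqref{dd} is also the derivative at $\mathbb{M}(\bxi)$ towards $\mathbb{M}(\bet)$. Differentiability is needed only at $\mathbb{M}(\bxi^*)$, and only in the sense that $\phi(\bxi^*)$ is finite and
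\begin{equation}\label{diff}
\Phi(\bxi^*,\bxi)=\ell\big(\mathbb{M}(\bxi)-\mathbb{M}(\bxi^*)\big),\qquad\bxi\in\Xi,
\end{equation}
for some linear form $\ell$. If $\phi$ is differentiable in the usual sense, $\ell$ is its differential.

\begin{thm}[\citealp{pru}, Theorem~2]\label{t1}
Suppose that $\phi$ is a convex function of $\mathbb{M}$ which is differentiable at $\mathbb{M}(\bxi^*)$.
\begin{enumerate}
\item[a)] Each of the conditions (i)--(iv) implies the other three:
\begin{enumerate}
\item[(i)] $\bxi^*$ is optimal, i.\,e.\ $\phi(\bxi)\ge\phi(\bxi^*)$ for all $\bxi\in\Xi$;
\item[(ii)] $\sum_{i=1}^s\Phi_i(\xi_i^*,\xi_i)\ge0$ for all $\bxi\in\Xi$;
\item[(iii)] $\Phi_i(\xi_i^*,\xi_i)\ge0$ for all $i$ and all $\xi_i\in\Xi_i$;
\item[(iv)] $d_i(x)\ge0$ for all $i$ and all $x\in\mathcal{X}_i$.
\end{enumerate}
\item[b)] For optimal $\bxi^*$, each $d_i$ vanishes $\xi_i^*$-almost everywhere, and so at every support point (point of positive weight) of $\xi_i^*$.
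\item[c)] For optimal $\bxi^*$, the saddle point inequalities
\begin{align}
\Phi(\bxi^*,\bxi)&\ge0=\Phi(\bxi^*,\bxi^*)\ge\Phi(\bet,\bxi^*),\label{sp1}\\
\Phi_i(\xi_i^*,\xi_i)&\ge0=\Phi_i(\xi_i^*,\xi_i^*)\ge\Phi_i(\eta_i,\xi_i^*)\label{sp2}
\end{align}
hold for all $\bxi,\bet\in\Xi$ and all $i$.
\end{enumerate}
\end{thm}

\begin{proof}
By \eqref{diff} we have $\Phi_i(\xi_i^*,\xi_i)=\ell(0,\dots,\bM_i(\xi_i)-\bM_i(\xi_i^*),\dots,0)$. Hence, for all $\bxi\in\Xi$,
\begin{equation}\label{chain}
\boxed{\;\sum_{i=1}^s\int d_i\,\mathrm{d}\xi_i
=\sum_{i=1}^s\Phi_i(\xi_i^*,\xi_i)
=\Phi(\bxi^*,\bxi)
\le\phi(\bxi)-\phi(\bxi^*)
\le-\Phi(\bxi,\bxi^*).\;}
\end{equation}
Here the first equality holds term by term because $\ell$ commutes with the integral in \eqref{mom}, the second holds because $\ell$ is additive, and both inequalities are \eqref{chord}.
\begin{enumerate}
\item[a)] Reading \eqref{chain} from left to right gives (iv)$\Rightarrow$(iii)$\Rightarrow$(ii)$\Rightarrow$(i). Under (i) all difference quotients at $\bxi^*$ are non-negative, which gives (iv).
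\item[b)] The function $d_i$ is non-negative, and $\int d_i\,\mathrm{d}\xi_i^*=\Phi_i(\xi_i^*,\xi_i^*)=0$.
\item[c)] By (iv) all five members of \eqref{chain} are non-negative. The third and the fifth give \eqref{sp1}, and \eqref{sp2} is \eqref{sp1} for the vectors $\bxi^*[\xi_i]$ and $\bxi^*[\eta_i]$.\qedhere
\end{enumerate}
\end{proof}

\begin{rem}
If the designs are Borel measures and $x\mapsto\bM_i(\delta_x)$ is continuous, part b) extends to the topological support of $\xi_i^*$, since $\{d_i>0\}$ is then an open null set.
\end{rem}

\begin{rem}
Whether or not $\bxi^*$ is optimal, \eqref{chain} yields $\phi(\bxi^*)-\inf\phi\le-\sum_{i=1}^s\inf_x d_i(x)$. This is the compound version of the familiar bound for one design.
\end{rem}

\subsection{Criteria on finite design regions}

Now let $\mathcal{X}_i$ have $k_i<\infty$ points, so that $\xi_i$ is given by its weights $w_{i1},\dots,w_{ik_i}$.

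\begin{thm}[\citealp{pru}, Theorem~1]\label{t2}
Statements a), b) and c) hold for every convex function $\phi$ of the weights which is differentiable at $\bxi^*$.
\end{thm}

\begin{proof}
The matrices $\bM_i(\xi_i)=\mathrm{diag}(w_{i1},\dots,w_{ik_i})$ satisfy \eqref{mom} and merely list the weights. So Theorem~\ref{t1} applies.
\end{proof}

\section{Application in Multiple-Group RCR Models}

\subsection{Model and design criteria}

In the model of \cite{pru}, group $i$ consists of $n_i$ units, each observed at the settings $x_{i1},\dots,x_{im_i}$:
\[
\mathbf{Y}_{ijh}=\mathbf{G}_i(x_{ih})\boldsymbol{\beta}_{ij}+\boldsymbol{\varepsilon}_{ijh},
\qquad j=1,\dots,n_i,\quad h=1,\dots,m_i .
\]
The $p$-vectors $\boldsymbol{\beta}_{ij}$ have a common unknown mean $\boldsymbol{\beta}_0$ and known covariance matrices $\mathbf{D}_i$. The errors are centered with non-singular covariance matrices $\boldsymbol{\Sigma}_i$, and all these random vectors are uncorrelated. For finitely supported designs put $\tilde{\mathbf{G}}_i=\boldsymbol{\Sigma}_i^{-1/2}\mathbf{G}_i$, $\bD_i=m_i\mathbf{D}_i$ and
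\[
\bM_i=\bM_i(\xi_i)=\int\tilde{\mathbf{G}}_i^\top\tilde{\mathbf{G}}_i\,\mathrm{d}\xi_i,
\qquad
\bJ(\bxi)=\sum_{i=1}^sn_im_i\,\bM_i(\I+\bD_i\bM_i)^{-1}.
\]
The inverses exist because $\bD_i\bM_i$ has the same eigenvalues as $\bM_i^{1/2}\bD_i\bM_i^{1/2}$. For exact designs $\bJ$ is the information matrix for $\boldsymbol{\beta}_0$. Indeed, if $\mathbf{F}$ stacks the matrices $\tilde{\mathbf{G}}_i(x_{ih})$, then $\mathbf{F}^\top\mathbf{F}=m_i\bM_i$, and one unit contributes
\[
\mathbf{F}^\top(\I+\mathbf{F}\mathbf{D}_i\mathbf{F}^\top)^{-1}\mathbf{F}
=\mathbf{F}^\top\mathbf{F}(\I+\mathbf{D}_i\mathbf{F}^\top\mathbf{F})^{-1}.
\]
For non-singular $\bM_i$ this equals $m_i(\bM_i^{-1}+\bD_i)^{-1}$, the form used in \cite{pru}.

The \textit{L}- and \textit{D}-criteria are $\phi(\bxi)=\psi(\bJ(\bxi))$ with
\[
\psi_L(\bJ)=\tr(\bJ^{-1}\mathbf{V}),\qquad\psi_D(\bJ)=-\ln\det\bJ,
\]
where $\mathbf{V}$ is positive semi-definite and $\psi(\bJ)=\infty$ for singular $\bJ$. We use the following standard facts (see e.\,g.\ \citealp{paz}, ch.~4). Both functions $\psi$ are convex and non-increasing in Loewner ordering, and at a positive definite $\bJ$ they have the differential $\mathbf{H}\mapsto-\tr(\mathbf{C}\mathbf{H})$, where
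\begin{equation}\label{C}
\mathbf{C}=\bJ^{-1}\mathbf{V}\bJ^{-1}\ \text{ for }\psi_L,
\qquad
\mathbf{C}=\bJ^{-1}\ \text{ for }\psi_D .
\end{equation}

\subsection{Optimality conditions}

Both hypotheses of Theorem~\ref{t1} can be checked by completing one square. The identity below is a variant of the minimum principle for parallel sums in \cite{ad}.

\begin{lem}\label{l1}
Let $\bD$ be positive semi-definite. On positive semi-definite matrices the function $\bW(\bM)=\bM(\I+\bD\bM)^{-1}$ is positive semi-definite and concave in Loewner ordering. Its derivative at $\bM^*$ towards $\bM$ is $\bA^\top(\bM-\bM^*)\bA$, where $\bA=(\I+\bD\bM^*)^{-1}$.
\end{lem}

\begin{proof}
From $(\I+\bM\bD)\bM=\bM(\I+\bD\bM)$ we see that $\bW=\bW(\bM)$ satisfies $(\I+\bM\bD)\bW=\bM=\bW(\I+\bD\bM)$ and is symmetric. Multiplying out with these relations gives, for every symmetric $\bK$,
\begin{equation}\label{sq}
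(\I-\bD\bK)^\top\bM(\I-\bD\bK)+\bK\bD\bK
=\bW+(\bK-\bW)(\bD+\bD\bM\bD)(\bK-\bW).
\end{equation}
The left-hand side is positive semi-definite and affine in $\bM$. Its minimum over $\bK$ is $\bW$, attained at $\bK=\bW$. So $\bW$ is positive semi-definite and concave.

Now take $\bK=\bW(\bM^*)$, for which $\I-\bD\bK=\bA$, and let $\bM_\alpha=\bM^*+\alpha(\bM-\bM^*)$. As $\bW$ is smooth, $\bK-\bW(\bM_\alpha)=O(\alpha)$. Subtracting \eqref{sq} at $\bM^*$ from \eqref{sq} at $\bM_\alpha$ therefore leaves
\[
\alpha\,\bA^\top(\bM-\bM^*)\bA=\bW(\bM_\alpha)-\bW(\bM^*)+O(\alpha^2).\qedhere
\]
\end{proof}

\begin{thm}\label{t3}
Let $\bJ=\bJ(\bxi^*)$ be non-singular, take $\mathbf{C}$ from \eqref{C}, and put $\bA_i=(\I+\bD_i\bM_i(\xi_i^*))^{-1}$ and
\[
g_i(x)=\tr\big(\tilde{\mathbf{G}}_i(x)\bA_i\mathbf{C}\bA_i^\top\tilde{\mathbf{G}}_i(x)^\top\big).
\]
Then $\bxi^*$ is \textit{L}- or \textit{D}-optimal, respectively, if and only if
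\begin{equation}\label{oc}
g_i(x)\le\int g_i\,\mathrm{d}\xi_i^*\qquad\text{for all }x\in\mathcal{X}_i,\ i=1,\dots,s .
\end{equation}
In that case every support point of $\xi_i^*$ attains the bound.
\end{thm}

\begin{proof}
By Lemma~\ref{l1}, $\bJ$ is a concave function of $\mathbb{M}$, so $\phi$ is convex. By the same lemma and the chain rule, \eqref{diff} holds with $\ell(\mathbf{H}_1,\dots,\mathbf{H}_s)=-\sum_in_im_i\tr(\bA_i\mathbf{C}\bA_i^\top\mathbf{H}_i)$. Thus $d_i(x)=n_im_i\big(\int g_i\,\mathrm{d}\xi_i^*-g_i(x)\big)$, and Theorem~\ref{t1} applies.
\end{proof}

If all $\bM_i(\xi_i^*)$ are non-singular, then $\bA_i=\bM_i(\xi_i^*)^{-1}(\bM_i(\xi_i^*)^{-1}+\bD_i)^{-1}$, and \eqref{oc} turns into the conditions of Theorems~3 and 4 in \cite{pru}. Competitors with a singular $\bM_i$ are excluded there. Giving them the value $\infty$ affects neither convexity nor the derivative at such a $\bxi^*$, so those two theorems follow as well. For a related repeated-measures model, an equivalence theorem covering designs without full support was given in \cite{fhs}.

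\section{Example: Straight Line with Random Slope}

In \cite{pru} the \textit{A}-criterion ($\mathbf{V}=\I$) was set aside for the random slope model because singular group-designs occur. Theorem~\ref{t3} covers this situation. Let $s=2$, $\mathcal{X}_i=[0,1]$, $\mathbf{G}_i(x)=\mathbf{f}_x^\top=(1,x)$, $\boldsymbol{\Sigma}_i=1$, $\mathbf{D}_i=\mathrm{diag}(0,1)$, $n_1=n_2=1$, $m_1=2$ and $m_2=8$.

We try designs with weight $w_i$ at $1$ and weight $1-w_i$ at $0$, and write $u_i=m_iw_i$. Then $\bM_i\bD_i=u_i\mathbf{f}_1\,(0,1)$, so that $\bA_i^\top\mathbf{f}_0=\mathbf{f}_0$, $\bA_i^\top\mathbf{f}_1=\mathbf{f}_1/(1+u_i)$ and
\[
\bJ=a\,\mathbf{f}_0\mathbf{f}_0^\top+b\,\mathbf{f}_1\mathbf{f}_1^\top,\qquad
a=10-u_1-u_2,\qquad b=\frac{u_1}{1+u_1}+\frac{u_2}{1+u_2}.
\]
The function $g_i(x)=\|\bJ^{-1}\bA_i^\top\mathbf{f}_x\|^2$ is convex in $x$, so only the end points have to be checked. From $\bJ^{-1}\mathbf{f}_0=(1,-1)^\top/a$ and $\bJ^{-1}\mathbf{f}_1=(0,1)^\top/b$ we get
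\[
g_i(0)=\frac{2}{a^2},\qquad g_i(1)=\frac{1}{b^2(1+u_i)^2}.
\]
Choose $u_1=2$ and $u_2=(24-2\sqrt2)/(3+5\sqrt2)\approx2.102$. Then $a=\sqrt2\,b\,(1+u_2)$, which means $g_2(0)=g_2(1)$, and $u_1<u_2$ gives $g_1(1)>g_1(0)$. Hence \eqref{oc} holds. The weights $w_1^*=1$ and $w_2^*=u_2/8\approx0.263$ are \textit{A}-optimal, although the first group is observed at one point only.

\section{Discussion}

We have derived both equivalence theorems of \cite{pru} from the chain \eqref{chain}, with no additional assumptions. Three parts of the earlier argument have disappeared. First, the optimality criterion of convex optimization is no longer invoked: inequality \eqref{chord}, which was used there for the saddle points, already does its work. Second, one cycle replaces three two-sided equivalences, and the indirect proof of (ii)$\Rightarrow$(iii) drops out. Third, finite regions need no proof of their own, because weights are moments.

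One could also apply the theorem of \cite{whi} to each group and then pass from group-wise to joint optimality by the product decomposition mentioned in the introduction. That route needs the one-design theorem and a further argument. The present proof has the same length for every $s$ and includes the case $s=1$.

The theorems are elementary, and the gain lies in the structure of the proof rather than in a new tool. What remains is one consequence of convexity, \eqref{chord}, and one of differentiability, \eqref{diff}. Neither hypothesis can simply be omitted. On two-point regions with weights $w_1,w_2\in[0,1]$, the convex criterion $\max(w_1,w_2)$ and the differentiable criterion $-(1-w_1)^2$ both satisfy (ii)--(iv) at $w_1=w_2=1$, and neither is minimal there.

\begin{thebibliography}{9}

\bibitem[Anderson and Duffin(1969)]{ad}
Anderson, W.\,N. and Duffin, R.\,J. (1969). Series and parallel addition of matrices. \textit{Journal of Mathematical Analysis and Applications}, \textbf{26}, 576--594.

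\bibitem[Freise et al.(2022)]{fhs}
Freise, F., Holling, H. and Schwabe, R. (2022). Optimal design for estimating the mean ability over time in repeated item response testing. arXiv:2203.14318.

\bibitem[Kiefer(1974)]{kie}
Kiefer, J. (1974). General equivalence theory for optimum designs (approximate theory). \textit{Annals of Statistics}, \textbf{2}, 849--879.

\bibitem[P\'azman(1986)]{paz}
P\'azman, A. (1986). \textit{Foundations of Optimum Experimental Design}. Reidel, Dordrecht.

\bibitem[Prus(2020)]{pru}
Prus, M. (2020). Equivalence theorems for compound design problems with application in mixed models. arXiv:2007.14971.

\bibitem[Prus and Filov\'a(2024)]{pf}
Prus, M. and Filov\'a, L. (2024). Computational aspects of experimental designs in multiple-group mixed models. \textit{Statistical Papers}, \textbf{65}, 865--886.

\bibitem[Schmelter(2007)]{sch}
Schmelter, T. (2007). Considerations on group-wise identical designs for linear mixed models. \textit{Journal of Statistical Planning and Inference}, \textbf{137}, 4003--4010.

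\bibitem[Tseng(1991)]{tse}
Tseng, P. (1991). Decomposition algorithm for convex differentiable minimization. \textit{Journal of Optimization Theory and Applications}, \textbf{70}, 109--135.

\bibitem[Whittle(1973)]{whi}
Whittle, P. (1973). Some general points in the theory of optimal experimental design. \textit{Journal of the Royal Statistical Society, Series B}, \textbf{35}, 123--130.

\end{thebibliography}

\end{document}
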